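# On the Label Complexity of $f$-Divergence Domain Adaptation: What Alignment Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrepancy-based methods for unsupervised domain adaptation (UDA) use unlabelled target data to align two domains. The $f$-domain discrepancy ($f$-DD) bounds of Wang and Mao (2024) support this practice, but leave open what alignment achieves that source-only training cannot. We answer this question for arbitrary hypothesis classes, arbitrary label noise and bounded metric losses. Suppose that a problem can be learned to error $\epsilon$ from $m$ labels when there is no shift, and let $B$ be the effective density ratio allowed by an $f$-divergence bound. We give an alignment algorithm that reaches target error $O(\epsilon)$ from $\tilde O(Bm)$ source labels and $\tilde O(m)$ unlabelled target points. This matches an oracle that knows the density ratio, although we neither estimate the ratio nor assume a capacity bound. Without target data, $\tilde O(B\epsilon m^2)$ labels always suffice. A three-class problem shows that all three quantities are optimal, up to logarithmic factors and constants in the accuracy. Thus, at fixed accuracy, alignment lowers the worst-case label complexity from quadratic to linear. If only the $f$-DD is bounded, the worst case remains quadratic even when both marginals are known.

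## 1 Introduction

A predictor is often deployed on inputs distributed differently from those it was trained on. In UDA, the learner has labelled examples from a source domain and unlabelled examples from a target domain. Discrepancy theory [1, 2] bounds the target error by the source error plus a measure of how well the hypothesis class distinguishes the domains. It motivates algorithms that reduce this measure, by reweighting the source [2] or by adversarial training [3, 4].

Recently, Wang and Mao [5] refined the $f$-divergence framework of [4]. Their discrepancy, $f$-DD, applies a shift and a scaling to the critic in the variational formula. They prove target error bounds for it and name tight minimax rates as a future direction. Three questions remain.

First, an upper bound does not show that alignment is needed. In several well-studied settings, optimal rates are attained without unlabelled target data [6, 7, 8]. Second, discrepancy bounds depend on the Rademacher complexity of the class. A problem may be much easier than this complexity suggests, and the bounds do not say whether that ease survives a shift. Third, $f$-DD is at most the $f$-divergence, and the statistical cost of assuming only the smaller quantity to be bounded is unknown.

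We answer these questions assuming only that some algorithm learns the problem from $m$ labels when there is no shift. The table gives the worst-case number of source labels for target error $O(\epsilon)$. It omits logarithmic factors, and $B$ is evaluated at a constant multiple of $\epsilon$.

| Bounded quantity | Information about the marginals | Source labels |
|---|---|---|
| $f$-divergence | both known exactly | $Bm$ |
| $f$-divergence | about $m$ unlabelled target points | $Bm$ |
| $f$-divergence | far fewer than $m$ target points, or none | $B\epsilon m^2$ |
| $f$-DD | source known, target known or unknown | $B\epsilon m^2$ |

The paper is organized as follows.

- In Section 3, we convert any in-domain learner into a source-only learner at quadratic cost (Theorem 3.1), and extend the result to $f$-DD (Corollary 3.1).
- In Section 4, we prove our main result: alignment reduces the cost to linear in every model (Theorem 4.1). A converse holds model by model (Proposition 4.1). Distribution-free rates therefore transfer with effective sample size $n/B$ (Corollary 4.1).
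- In Section 5, we prove the lower bounds for all four rows (Theorem 5.1).

All proofs are in the Appendix.

## 2 Preliminaries

**Notations and UDA Setup.** Let $\mathcal X$, $\mathcal Y$ and $\mathcal A$ be the spaces of inputs, labels and predictions. The loss $\ell:\mathcal A^2\to[0,1]$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality. We write $\ell(h,h')$ for $x\mapsto\ell(h(x),h'(x))$. All maps are assumed measurable.

A *model* is any set of pairs $(P,h^*)$, where $P(\cdot|x)$ is a conditional law of the label and $h^*:\mathcal X\to\mathcal A$ is the function to be learned. For example, $h^*(x)$ may be the most likely label, a conditional mean or quantile, or the conditional law itself. Let $\mathcal H$ be the set of all $h^*$ in the model. The true pair is an unknown member of the model. A labelled example from a marginal $\pi$ consists of $X\sim\pi$ and $Y\sim P(\cdot|X)$.

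A UDA algorithm receives $n$ labelled examples from the source marginal $\mu$ and $k$ unlabelled points from the target marginal $\nu$, all independent. The error at tolerance $\gamma\ge0$ is
$$R^\gamma_\pi(h)=\pi\big(\ell(h,h^*)>\gamma\big).$$
For zero-one loss and $\gamma=0$, this is the probability of disagreeing with the labelling function.

**Definition 2.1.** An *$(m,\gamma,\epsilon)$-learner* is a possibly randomized map $A$ from $m$ labelled examples to a predictor, such that $\mathbb E R_\pi^\gamma(A(S))\le\epsilon$ for every member of the model and every $\pi$, when $S$ is drawn from $\pi$.

**Background on $f$-divergence.** Let $\phi:[0,\infty)\to(-\infty,\infty]$ be convex and lower semicontinuous, with $\phi(1)=0$. For $\nu\ll\mu$, put $\mathrm D_\phi(\nu\|\mu)=\mathbb E_\mu\phi(d\nu/d\mu)$. Write $d_\phi(b\|a)$ for the divergence between Bernoulli laws with means $b$ and $a$. The conjugate $\phi^*(y)=\sup_{x\ge0}\{xy-\phi(x)\}$ is convex and nondecreasing, and $\phi^*(y)\ge y$.

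For a critic $q:\mathcal X\to[0,1]$, define
$$\Delta_\phi(q)=\sup_{t,\alpha\in\mathbb R}\big\{\mathbb E_\nu[tq+\alpha]-\mathbb E_\mu\phi^*(tq+\alpha)\big\}.$$
This is the shifted variational formula of [9, 10], restricted to multiples of $q$. The Fenchel–Young inequality gives $\Delta_\phi(q)\le \mathrm D_\phi(\nu\|\mu)$. The $f$-DD of [5] is
$$\mathrm D_\phi^{h,\mathcal H}(\nu\|\mu)=\sup_{h'\in\mathcal H}\Delta_\phi(\ell(h,h')).$$

**Definition 2.2 (Effective density ratio).** For $D\ge0$ and $v\in(0,1)$, let
$$B_{\phi,D}(v)=\sup\{b\ge1: d_\phi(v\|v/b)\le D\}.$$

For KL, this is at most $e^{1+D/v}$. For $\chi^2$, it is at most $2+D/v$. The constraint $d\nu/d\mu\le B_0$ corresponds to $\phi=0$ on $[0,B_0]$ and $\phi=\infty$ beyond, and its effective ratio is $B_0$.

In Sections 2–4 we fix $0<\epsilon\le10^{-3}$, an integer $m\ge1/\epsilon$ and a finite $B\ge B_{\phi,D}(\epsilon)$. We set
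$$u=\epsilon/B,\qquad L=\ln(1/u),\qquad d=\lceil200\epsilon m\rceil .$$
Note that $d/u=O(Bm)$. Constants in $O(\cdot)$ are universal. Our algorithms depend on $(\phi,D)$ only through $B$.

**Lemma 2.1.** *If $q:\mathcal X\to[0,1]$ satisfies $\Delta_\phi(q)\le D$, then for every $\lambda\ge0$,*
$$\mathbb E_\nu q\le\lambda+\max\{\epsilon,\;B\,\mathbb E_\mu(q-\lambda)_+\}.$$

**Remark 2.1.** The shift $\alpha$, which [5] adds to the discrepancy of [4], is essential here. Suppose $q=\lambda$ on the source and $q=2\lambda$ on a disjoint target. With $\alpha$ fixed at zero, the supremum is only $\phi(2)$. Yet the conclusion fails when $\lambda>\epsilon$.

## 3 Warm-Up: Adaptation without Target Data

By Lemma 2.1, it suffices to reduce the source error from $\epsilon$ to $u$. Boosting would do this if mistakes were visible. With general label noise, however, an example does not reveal whether a prediction is close to $h^*$. We therefore list every output that a booster with access to $h^*$ could have produced.

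**Lemma 3.1.** *Given an $(m,\gamma,\epsilon)$-learner and $O(BmL^3)$ labelled source examples, one can construct a list $\mathcal G$ of predictors, of deterministic size with $\ln|\mathcal G|=O(dL^2)$, such that with probability at least $1-u$ some $g^*\in\mathcal G$ has $R_\mu^{3\gamma}(g^*)\le u/40$.*

To select from the list, we let two candidates compete on the region where they disagree. The in-domain learner, trained on that region, decides the contest.

**Theorem 3.1.** *Suppose the model has an $(m,\gamma,\epsilon)$-learner. There is an algorithm that uses $O(B\epsilon m^2L^3)$ labelled source examples and no target data, and satisfies $R_\mu^{11\gamma}(\hat h)\le u$ with probability at least $1-2u$. Consequently, whenever $\mathrm D_\phi(\nu\|\mu)\le D$,*
$$\mathbb E R_\nu^{11\gamma}(\hat h)\le3\epsilon.$$

The output need not lie in $\mathcal H$. Projecting it onto $\mathcal H$ gives a guarantee under $f$-DD.

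**Corollary 3.1.** *Suppose also that $\mathcal H$ is countable and $\mu$ is known. From the same number of labels, one can select $\hat h\in\mathcal H$ such that, whenever $\mathrm D_\phi^{h^*,\mathcal H}(\nu\|\mu)\le D$,*
$$\mathbb E\,\mathbb E_\nu\ell(\hat h,h^*)\le22\gamma+4\epsilon.$$

**Remark 3.1.** The cost is quadratic because each run of the learner consumes about $Bm$ source examples, and about $\ln|\mathcal G|\approx\epsilon m$ runs are needed to make all contests reliable. Section 5 shows that no source-only method avoids this product in general.

## 4 Optimal Adaptation via Alignment

Unlabelled target data show which disagreements between candidates matter. We construct a single reweighting of the source under which all these disagreements are frequent. A few runs of the learner then settle all contests at once.

**Lemma 4.1 (Alignment).** *Let $\mathrm D_\phi(\nu\|\mu)\le D$ and $\epsilon<\lambda\le1/2$. Let $\mathcal E$ be a nonempty finite family of sets with $\nu(E)\ge2\lambda$, and let $\Gamma\ge\ln(|\mathcal E|/u)$. From $\mathcal E$ and $\lceil12B\Gamma/\lambda\rceil$ unlabelled source points, one can construct $w:\mathcal X\to[1/(2B),1]$ such that, with probability at least $1-3u$, the distribution $\pi=w\mu/\mathbb E_\mu w$ satisfies*
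$$\pi(E)\ge\lambda/8\qquad\text{for all }E\in\mathcal E.$$

The function $w$ comes from a game in which an adversary concentrates on the sets that are least covered so far. It need not be close to the density ratio.

**Algorithm.** Each step uses fresh data.

1. Construct $\mathcal G$ by Lemma 3.1. Put $\lambda=250\epsilon$, $R=\lceil8L\rceil$, $\Gamma=\ln(R|\mathcal G|^2/u)$ and $k=\lceil\Gamma/\epsilon\rceil$.
2. Draw $k$ target points. Let $\mathcal E$ consist of the sets $E_{g,g'}=\{\ell(g,g')>8\gamma\}$, for $g,g'\in\mathcal G$, whose empirical target mass is at least $4\lambda$. If $\mathcal E$ is empty, return any candidate.
3. Construct $w$ by Lemma 4.1.
4. Draw $\lceil4B(Rm+k)\rceil$ source examples and accept each with probability $w(X)$. Run the learner on $R$ disjoint groups of $m$ accepted examples, obtaining $a_1,\dots,a_R$. Let $\hat\pi$ be the empirical law of $k$ further accepted inputs.
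5. Return a candidate $g$ such that $\hat\pi(\ell(a_j,g)>4\gamma)\le10\epsilon$ for more than half of the indices $j$.

If a step cannot be completed, return any candidate.

**Theorem 4.1.** *Suppose the model has an $(m,\gamma,\epsilon)$-learner. The algorithm uses*
$$n=O\big(Bm\ln^3(B/\epsilon)\big)\qquad\text{and}\qquad k=O\big(m\ln^2(B/\epsilon)\big)$$
*labelled source examples and unlabelled target points, respectively. For a universal constant $C_0$, every member of the model and all $\mu,\nu$ with $\mathrm D_\phi(\nu\|\mu)\le D$,*
$$\mathbb E R_\nu^{11\gamma}(\hat h)\le C_0\epsilon.$$

**Remark 4.1.** The divergence affects only the sample sizes. The error bound contains no discrepancy term and no capacity term. If the target has a different labelling function $h_\nu$, the triangle inequality gives
$$\mathbb E\,\mathbb E_\nu\ell(\hat h,h_\nu)\le \mathbb E_\nu\ell(h^*,h_\nu)+11\gamma+C_0\epsilon.$$
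Moreover, the proofs of Theorems 3.1 and 4.1 use the guarantee of the learner only for marginals whose density with respect to $\mu$ is $O(BL)$.

Call an input *uninformative* if its label law is the same throughout the model. When such an input exists, Theorem 4.1 has a converse.

**Proposition 4.1.** *Suppose the model has an uninformative input. If a UDA algorithm with sample sizes $(n,k)$ has $\mathbb ER_\nu^\gamma\le\epsilon$ whenever $d\nu/d\mu\le B$, then the model has an $(m',\gamma,2\epsilon)$-learner with $m'=k+\lceil2n/B+\ln(1/\epsilon)\rceil$.*

For each such model, the smallest achievable value of $n/B+k$ is therefore its in-domain sample complexity. This holds up to logarithms, constant factors in $\gamma$ and $\epsilon$, and the convention $m\ge1/\epsilon$.

Combining several tolerances yields a statement about ordinary risks.

**Corollary 4.1.** *Let $p\ge1$ and $0<\eta\le10^{-3}$. Suppose a learner with $m\ge1/\eta$ examples satisfies $\mathbb E\,\mathbb E_\pi\ell(A(S),h^*)^p\le\eta$ for every $\pi$ and every member of the model. Then $O(Bm\ln^3(B/\eta))$ source labels and $O(m\ln^2(B/\eta))$ target points suffice to obtain*
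$$\mathbb E\,\mathbb E_\nu\ell(\hat h,h^*)^p\le C_p\,\eta\ln(1/\eta)$$
*whenever $d\nu/d\mu\le B$. The constant $C_p$ depends only on $p$.*

Thus any distribution-free rate $m^{-s}$ with $0<s\le1$ becomes $(B/n)^s$, up to logarithms. This applies equally to mean regression, quantile regression and conditional density estimation.

## 5 Matching Lower Bounds

**Theorem 5.1.** *There are universal constants $c,C>0$ with the following property. Let $0<\epsilon\le10^{-3}$ and $m\ge1/\epsilon$ satisfy $\epsilon m\ge C\Lambda^2$, where $\Lambda=\ln(\epsilon^{-1}\ln m)$. There is a finite model with three labels and zero-one loss, in which $h^*(x)$ is the most likely label, that has an $(m,0,\epsilon)$-learner and satisfies the following.*

*Take any $\phi$, $D$ and $v\in[\epsilon,1)$ for which $a=v/B_{\phi,D}(v)$ lies in $(0,\epsilon/100]$. Say that an algorithm succeeds on $(\mu,\nu)$ if its expected target error is below $v/32$ for every member of the model.*

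*(a) An algorithm that succeeds whenever $\mathrm D_\phi(\nu\|\mu)\le D$ must have*
$$n\ge\frac{c(\epsilon m)^2}{a\Lambda^2}\qquad\text{or}\qquad k\ge\frac{c\,\epsilon m}{v\Lambda^2}.$$

*(b) Even if it is given $\mu$ and $\nu$, such an algorithm must have $n\ge c\,\epsilon m/(a\Lambda)$.*

*(c) An algorithm that succeeds whenever $\sup_{h\in\mathcal H}\mathrm D_\phi^{h,\mathcal H}(\nu\|\mu)\le D$ must have $n\ge c(\epsilon m)^2/(a\Lambda^2)$, even if it is given $\mu$ and $\nu$.*

**Remark 5.1.** Taking $v$ to be a large constant multiple of $\epsilon$ gives the table in Section 1. The condition on $a$ then asks that $B_{\phi,D}(v)$ exceed a universal constant. Some such condition is necessary, since a small density ratio can simply be ignored. For fixed $\epsilon$ and $B$, the upper and lower bounds differ by at most $O((\ln\ln m)^2)$. For KL, changing the accuracy by a constant factor changes the constant in the exponent of $B$.

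**Remark 5.2.** In the construction, the labelling function is the indicator of one of exponentially many sparse random sets. A single label carries little information, but repeated labels at one input reveal its class. A concentrated marginal is easy because inputs repeat. A diffuse marginal is easy because few of the sets can have substantial mass under it. The hard source gives every set negligible mass, while the target emphasizes the true set. Unlabelled target points then narrow down the possibilities much faster than source labels do.

## 6 Other Related Works

**Domain Adaptation.** Importance weighting with a known ratio is analysed in [11]. Sharp rates under covariate shift are known for particular structures, including kernel classes [7], regular parametric models [8], Hölder classes [12] and neural estimators [13]. Unlabelled target data are used for kernel generalized linear models in [14]. Ben-David and Urner [15, 16] prove hardness results for UDA, and show that target data can be necessary when the output must belong to a prescribed class. Our separation allows arbitrary outputs.

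The closest precursor of Theorem 3.1 is the disagreement-based regression of Amortila, Cao and Krishnamurthy [17]. For finite regression classes, they compare squared losses on regions of large disagreement, which prevents the shift from amplifying misspecification. We use the same kind of region, with an arbitrary learner in place of the observable loss. Step 3 of our algorithm is a form of discrepancy minimization [2], applied to a data-dependent list.

**$f$-divergence.** Block and Polyanskiy [18] determine the cost of approximate rejection sampling under an $f$-divergence bound when the ratio is available. Theorem 4.1 shows that, for learning, unlabelled samples can replace the ratio.

**Boosting and Selection.** Lemma 3.1 adapts boosting-based compression [19, 20], smooth boosting [21] and the metric median [22]. Enumerating possible outputs and then selecting among them appears in [23, 24], and selection by pairwise tests follows Le Cam and Birgé [25]. The potential in Lemma 4.1 follows work on online stochastic allocation [26]. Corollary 4.1 uses Lepski's device [27]. The lower bound combines hidden signs that are detectable only through collisions, as in [28], with a marginal that points to the labelling function, as in semi-supervised separations [29].

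## 7 Conclusion and Future Work

Under an $f$-divergence bound, any in-domain learning guarantee transfers at essentially the label cost of an oracle that knows the density ratio, given about $m$ unlabelled target points. With far fewer target points, or with only an $f$-DD bound, the worst-case cost is quadratic.

These results concern sample sizes: our algorithms enumerate an exponentially large list, and their constants are not optimized. The quadratic lower bound is also a worst-case statement, which does not apply to noiseless VC classes, for example. It remains open whether Theorem 4.1 can be achieved with polynomially many calls to the learner, and whether the quadratic gap occurs with binary labels when $h^*$ is the Bayes classifier.

# Appendix

Section A collects notation, Section B states the tools we use, and Section C contains the proofs.

## A Summary of Notations

| Notation | Definition |
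|---|---|
| $m,\ n,\ k$ | in-domain, labelled source and unlabelled target sample sizes |
| $R_\pi^\gamma(h)$ | $\pi(\ell(h,h^*)>\gamma)$ |
| $B$ | upper bound on $B_{\phi,D}(\epsilon)$ |
| $u,\ L,\ d$ | $\epsilon/B,\ \ln(1/u),\ \lceil200\epsilon m\rceil$ |
| $\mathcal G,\ g^*$ | candidate list and its accurate member |
| $E_{g,g'}$ | $\{x:\ell(g(x),g'(x))>8\gamma\}$ |

## B Some Technical Lemmas

**Lemma B.1 (Chernoff and Hoeffding bounds).** *Let $Z$ be binomial. If $\mathbb EZ\le s$, then $\Pr(Z\ge2s)\le e^{-s/3}$. If $\mathbb EZ\ge2s$, then $\Pr(Z\le s)\le e^{-s/4}$. If $V$ independent events each have probability at least $3/4$, then more than half occur with probability at least $1-e^{-V/8}$.*

**Lemma B.2.** *Let $Z_1,\dots,Z_T$ be adapted indicators with conditional means $p_t$ given the past. Each of the inequalities*
$$\sum_tZ_t\le2\sum_tp_t+\Gamma,\qquad \sum_tZ_t\ge\tfrac12\sum_tp_t-\Gamma$$
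*fails with probability at most $e^{-\Gamma}$.*

*Proof.* The conditional means of $e^{Z_t-2p_t}$ and $e^{p_t/2-Z_t}$ are at most one. Apply Markov's inequality to their products. ∎

**Lemma B.3 (Fano's inequality; see [30]).** *Let $\theta$ be uniform on a finite set, and let an output be computed from data $Z$. If each possible output is acceptable for at most a fraction $p<1$ of the values of $\theta$, then*
$$\Pr(\text{the output is acceptable})\le\frac{I(\theta;Z)+\ln2}{\ln(1/p)}.$$
*Moreover, $I(\theta;Z)\le\mathbb E_\theta \mathrm{KL}(P_{Z|\theta}\|P_0)$ for every law $P_0$.*

The next lemma lets the learner focus on a region from which only $d$ examples are available. A *seed* $\omega$ consists of $m$ labelled source examples, $m$ coins with heads probability $p=100\epsilon$, and the internal randomness of $A$, all independent.

**Lemma B.4.** *There is a map $W(S;\omega)$ such that, for every $\pi$, if $S$ consists of $d$ labelled examples from $\pi$ and $\omega$ is an independent seed, then $\mathbb ER_\pi^\gamma(W(S;\omega))\le0.02$.*

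*Proof.* At each position whose coin shows heads, replace the seed example by the next unused example of $S$, as long as one remains. Run $A$ on the result.

If $S$ were infinite, this would be an i.i.d. labelled sample from $\pi'=p\pi+(1-p)\mu$. Since $\pi\le\pi'/p$, the expected error under $\pi$ would be at most $\epsilon/p=0.01$. The two procedures differ only if there are more than $d\ge2pm$ heads. This has probability at most $e^{-pm/3}<0.01$, because $pm\ge100$. ∎

We often filter a sample by a rule that depends only on the inputs. For the analysis, we extend the sample to an infinite sequence. The accepted examples are then i.i.d. from the filtered marginal, with labels drawn from $P$. We bound separately the probability that the actual sample contains too few of them.

## C Omitted Proofs

### C.1 Proof of Lemma 2.1

Put $b=\mathbb E_\nu q-\lambda$ and $y=(q-\lambda)_+\in[0,1]$. If the claim fails, then $b>\epsilon$ and there is an $s$ with $\mathbb E_\mu y<s<b/B$. In particular, $0<s<b\le1$.

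Take $\alpha_0\le\alpha_1$ in the domain of $\phi^*$. Set $t=\alpha_1-\alpha_0$ and $\alpha=\alpha_0-t\lambda$. Then $tq+\alpha\le(1-y)\alpha_0+y\alpha_1$. Monotonicity and convexity give
$$\mathbb E_\mu\phi^*(tq+\alpha)\le(1-s)\phi^*(\alpha_0)+s\phi^*(\alpha_1).$$
Hence
$$D\ge[b\alpha_1-s\phi^*(\alpha_1)]+[(1-b)\alpha_0-(1-s)\phi^*(\alpha_0)].$$
This also holds when $\alpha_1<\alpha_0$, since $\phi^*(z)\ge z$ bounds the right side by $(b-s)(\alpha_1-\alpha_0)\le0$. Taking suprema and using $\phi^{**}=\phi$ yields $d_\phi(b\|s)\le D$.

Now apply the channel that keeps a one with probability $\epsilon/b$ and otherwise outputs zero. Data processing gives $d_\phi(\epsilon\|\epsilon s/b)\le D$. Thus $b/s\le B_{\phi,D}(\epsilon)\le B$, a contradiction. ∎

### C.2 Proof of Lemma 3.1

Define the median of predictions $y_1,\dots,y_T$ to be the first $y_i$ that is within $2\gamma$ of more than half of them, or $y_1$ if there is none. If more than half are within $\gamma$ of some $y$, such a $y_i$ exists. It is then within $3\gamma$ of $y$, because two majorities intersect.

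**Construction.** Let $T$ be the least positive integer with $K:=2^T\ge160T/u$. Then $T=O(L)$ and $K=O(L/u)$. For each $t\le T$, draw a block of $4Kd$ source examples and a seed $\omega_t$. List the pointwise medians of
$$W(S_1;\omega_1),\dots,W(S_T;\omega_T),$$
where each $S_t$ ranges over all subsequences of length $d$ of block $t$. Repeat this independently $\lceil L\rceil$ times and concatenate the lists.

The number of examples is $\lceil L\rceil T(4Kd+m)=O(BmL^3)$. Since $\binom{4Kd}{d}\le(4eK)^d$, we have $\ln|\mathcal G|=O(dL^2)$.

**Existence of an accurate member.** Consider one repetition. We select subsequences using $h^*$, which is permitted because we only need to prove existence.

Start with $w_0=1$. In round $t$, accept each example of block $t$ with probability $(1+w_{t-1}(X))/(2K)$. Let $S_t$ be the first $d$ accepted examples, or any subsequence if there are too few. Put $g_t=W(S_t;\omega_t)$ and $F_t=\{\ell(g_t,h^*)>\gamma\}$, and define
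$$w_t=\min\{K,\ \tfrac12\,16^{\mathbf 1_{F_t}}w_{t-1}\}.$$

Condition on the earlier rounds. Accepted inputs have law $\pi_t\propto(1+w_{t-1})\mu$. Their expected number is at least $2d$, so there are too few with probability at most $e^{-d/4}<0.01$. By Lemma B.4, the conditional mean of $\pi_t(F_t)$ is at most $0.03$. Also,
$$\mathbb E_\mu w_t\le\tfrac12\mathbb E_\mu w_{t-1}+7.5\,(1+\mathbb E_\mu w_{t-1})\,\pi_t(F_t).$$
Since $0.5+7.5\cdot2\cdot0.03<1$, induction gives $\mathbb E\,\mathbb E_\mu w_t\le1$ for all $t$.

The set of inputs at which some $w_t$ equals $K$ therefore has expected source mass at most $T/K\le u/160$. With probability at least $3/4$, its mass is at most $u/40$.

At any other input, let $Z=\sum_t\mathbf 1_{F_t}$. Then $w_T=16^Z2^{-T}<2^T$, so $Z<T/2$. The median of the $g_t$ is thus within $3\gamma$ of $h^*$ there. All repetitions fail with probability at most $4^{-L}\le u$. ∎

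### C.3 Proofs of Theorem 3.1 and Corollary 3.1

Construct $\mathcal G$ and condition on a list containing $g^*$. Put
$$V=\lceil8\ln(2|\mathcal G|/u)\rceil,\qquad M=V(d+1),\qquad n'=\lceil3M/u\rceil,\qquad\kappa=M/n'.$$
Then $u/4\le\kappa\le u/3$. Draw $n'$ fresh source examples and $V$ fresh seeds. Including the construction of the list, we use $O(B\epsilon m^2L^3)$ examples.

A contest between $g$ and $g'$ is held if at least $M$ of the $n'$ inputs lie in $E_{g,g'}$. Divide the first $M$ such examples into $V$ groups. In group $j$, run $W$ on the first $d$ examples with seed $j$, and evaluate it at the remaining input $x$. The group votes for a candidate if this prediction is within $4\gamma$ of that candidate at $x$. It cannot vote for both, since $x\in E_{g,g'}$. A candidate beats the other if it receives more than $V/2$ votes. Output an unbeaten candidate $\hat h$, or any candidate if none is unbeaten.

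Fix $g$ and let $E=E_{g^*,g}$. We use Lemma B.1 three times.

- If $\mu(E)\le\kappa/2$, the contest is held with probability at most $e^{-M/6}$.
- If $\mu(E)\ge2\kappa$, it fails to be held with probability at most $e^{-M/4}$.
- If $\mu(E)>\kappa/2$, then $R^{3\gamma}_{\mu(\cdot|E)}(g^*)\le0.2$. By Lemma B.4, the groups of the extended sample vote for $g^*$ independently, each with probability at least $0.78$. The probability that the contest is held and $g^*$ does not win is at most $e^{-V/8}$.

At most two cases apply to each $g$. With probability at least $1-2|\mathcal G|e^{-V/8}\ge1-u$, none of these failures occurs. Then $g^*$ is unbeaten, and it beats every $g$ with $\mu(E_{g^*,g})\ge2\kappa$. Hence
$$R_\mu^{11\gamma}(\hat h)\le2\kappa+u/40\le u.$$
Lemma 2.1, applied to the indicator of the error set with $\lambda=0$, gives $R_\nu^{11\gamma}(\hat h)\le\epsilon$. The failure probability adds at most $2u\le2\epsilon$. This proves the theorem.

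For the corollary, output the first $h\in\mathcal H$ with $\mu(\ell(h,\hat h)>11\gamma)\le u$, or a fixed member if there is none. On the event above, $h^*$ qualifies, so $R_\mu^{22\gamma}(h)\le2u$. Lemma 2.1 with $q=\ell(h^*,h)$ and $\lambda=22\gamma$ gives $\mathbb E_\nu q\le22\gamma+2\epsilon$. The failure probability again adds at most $2\epsilon$. ∎

### C.4 Proof of Lemma 4.1

Process source points $X_1,\dots,X_T$ in order, where $T=\lceil12B\Gamma/\lambda\rceil$. Let $N_t$ count the points marked up to time $t$, and let $N_t(E)$ count those in $E$. Define
$$q_t=\frac{\sum_{E\in\mathcal E}2^{-N_{t-1}(E)}\mathbf 1_E}{\sum_{E\in\mathcal E}2^{-N_{t-1}(E)}},\qquad A_t=\{q_t>\lambda\},$$
and mark $X_t$ if it lies in $A_t$. The output is
$$w=\tfrac12\big(\bar w+1/B\big),\qquad\text{where }\ \bar w=\frac1T\sum_{t\le T}\mathbf 1_{A_t}.$$

Since $\mathbb E_\nu q_t\ge2\lambda$ and $\lambda>\epsilon$, Lemma 2.1 gives $\mathbb E_\mu(q_t-\lambda)_+\ge\lambda/B$. Consider the potential
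$$\Phi_t=(1-\lambda/2)^{-N_t}\sum_{E\in\mathcal E}2^{-N_t(E)}.$$
An unmarked point leaves it unchanged. A marked point multiplies it by
$$\frac{1-q_t(X_t)/2}{1-\lambda/2}\le1-\frac{q_t(X_t)-\lambda}{2}.$$
Therefore $\mathbb E\Phi_T\le|\mathcal E|e^{-T\lambda/(2B)}$. By Markov's inequality, with probability at least $1-u$ we have $\Phi_T\le e^{\Gamma-T\lambda/(2B)}$. Taking logarithms term by term gives
$$N_T(E)\ge\frac{\lambda N_T}{2}+\frac{T\lambda}{2B}-\Gamma\qquad\text{for all }E\in\mathcal E.$$

By Lemma B.2 and a union bound, with probability at least $1-2u$,
$$N_T(E)\le2T\,\mathbb E_\mu[\bar w\mathbf 1_E]+\Gamma\quad\text{for all }E\in\mathcal E,\qquad N_T\ge\tfrac T2\mathbb E_\mu\bar w-\Gamma.$$
Combining these inequalities and using $3\Gamma\le T\lambda/(4B)$, we get
$$2T\,\mathbb E_\mu[\bar w\mathbf 1_E]\ge\frac{T\lambda}{4}\mathbb E_\mu\bar w+\frac{T\lambda}{2B}-3\Gamma\ge\frac{T\lambda}{2}\mathbb E_\mu w.$$
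Since $w\ge\bar w/2$, it follows that $\mathbb E_\mu[w\mathbf 1_E]\ge(\lambda/8)\mathbb E_\mu w$. ∎

### C.5 Proof of Theorem 4.1

We have $\Gamma=O(dL^2)$, so $k=O(mL^2)$. Step 1 uses $O(BmL^3)$ source examples, and Steps 3 and 4 use $O(BmL^2)$. We analyse each step conditionally on the success of the preceding ones.

**Steps 1 and 2.** Except with probability $u$, the list contains $g^*$. Lemma 2.1 then gives $R_\nu^{3\gamma}(g^*)\le\epsilon$. By Lemma B.1, except with probability $|\mathcal G|^2e^{-\Gamma}\le u$,
$$\nu(E_{g,g'})\ge2\lambda\ \text{ if }E_{g,g'}\in\mathcal E,\qquad \nu(E_{g,g'})\le8\lambda\ \text{ otherwise}.$$
It thus suffices to show that $E_{\hat h,g^*}\notin\mathcal E$, because the triangle inequality then gives
$$R_\nu^{11\gamma}(\hat h)\le8\lambda+\epsilon. \tag{1}$$
This is immediate if $\mathcal E$ is empty.

**Step 3.** Except with probability $3u$, every $E\in\mathcal E$ has $\pi(E)\ge\lambda/8>25\epsilon$. Moreover $\pi\le2B\mu$, so $R_\pi^{3\gamma}(g^*)\le\epsilon$.

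**Step 4.** The expected number of accepted examples is at least $2(Rm+k)$. There are enough of them except with probability $e^{-(Rm+k)/4}\le u$.

Call $j$ *good* if $R_\pi^\gamma(a_j)\le4\epsilon$. By Markov's inequality, each index is good with probability at least $3/4$, independently. More than half are good except with probability $e^{-R/8}\le u$.

Put $F_{j,g}=\{\ell(a_j,g)>4\gamma\}$. Every good $j$ has $\pi(F_{j,g^*})\le5\epsilon$. By Lemma B.1, except with probability $R|\mathcal G|e^{-\Gamma}\le u$, all pairs $(j,g)$ satisfy
$$\pi(F_{j,g})\le5\epsilon\ \Longrightarrow\ \hat\pi(F_{j,g})\le10\epsilon\ \Longrightarrow\ \pi(F_{j,g})\le20\epsilon.$$

**Step 5.** The candidate $g^*$ passes the test, so the output $\hat h$ passes it too. Two majorities intersect, so some good $j$ has $\pi(F_{j,\hat h})\le20\epsilon$. Since $E_{\hat h,g^*}\subseteq F_{j,\hat h}\cup F_{j,g^*}$, we obtain $\pi(E_{\hat h,g^*})\le25\epsilon$. Hence $E_{\hat h,g^*}\notin\mathcal E$, and (1) holds.

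The failure probabilities sum to at most $8u\le8\epsilon$. The theorem follows with $C_0=2009$. ∎

### C.6 Proof of Proposition 4.1

Let $x_0$ be uninformative. Given labelled examples from $\pi$, run the UDA algorithm with $\nu=\pi$ and $\mu=\pi/B+(1-1/B)\delta_{x_0}$. Examples at $x_0$ can be simulated. The target sample uses $k$ examples from $\pi$, and the source sample uses a $\mathrm{Binomial}(n,1/B)$ number. By Lemma B.2, this number exceeds $2n/B+\ln(1/\epsilon)$ with probability at most $\epsilon$. In that case, output any predictor. ∎

### C.7 Proof of Corollary 4.1

Put $\gamma_j=2^{-j}$ and $\epsilon_j=\eta/\gamma_j^p$, and let $J\ge0$ be the largest index with $\epsilon_J\le10^{-3}$. By Markov's inequality, $A$ is an $(m,\gamma_j,\epsilon_j)$-learner. Apply Theorem 4.1 for $0\le j\le J$, reusing the data, to obtain $\hat h_j$ with $\mathbb ER_\nu^{11\gamma_j}(\hat h_j)\le C_0\epsilon_j$.

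At $x$, output $\hat h_j(x)$ for the largest $j\le J$ such that $\ell(\hat h_i(x),\hat h_{i-1}(x))\le33\gamma_i$ for all $1\le i\le j$.

Call level $i$ accurate at $x$ if $\ell(\hat h_i(x),h^*(x))\le11\gamma_i$. Level zero is always accurate. If levels $0,\dots,j$ are accurate, the selected level is at least $j$. The loss is then at most $11\gamma_j+\sum_{i>j}33\gamma_i\le44\gamma_j$. Splitting according to the first inaccurate level bounds the risk by
$$(44\gamma_J)^p+\sum_{j=1}^J(88\gamma_j)^pC_0\epsilon_j\le88^p(10^3+C_0J)\eta.$$
Finally, $J\le\log_2(1/\eta)$. ∎

### C.8 Proof of Theorem 5.1

**Parameters.** Let $\Omega$ be a set of size $m^5$ with uniform distribution $U$. Put
$$\beta=\epsilon/100,\qquad m_0=\lfloor m/3\rfloor,\qquad r=\lceil128\ln(2/\beta)\rceil,\qquad N=\lfloor m_0/(2r)\rfloor,$$
$$H=\lfloor\beta N/12\rfloor,\qquad K=\lceil12\ln|\Omega|/\beta\rceil,\qquad\tau^2=\frac{\ln(K/\beta)}{\beta m_0}.$$
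If $C$ is large enough, then $\tau\le1/8$ and $H\ge32\ln(2/\beta)$. Moreover, $H$ and $\tau^{-2}$ are both at least a universal constant times $\epsilon m/\Lambda$.

**Random sets.** There are sets $I_\theta\subseteq\Omega$, indexed by $\theta\in\{0,1\}^H$, with two properties.

(P1) For all $\theta\ne\theta'$, we have $0.9\beta\le U(I_\theta)\le1.1\beta$ and $U(I_\theta\cap I_{\theta'})\le1.1\beta^2$.

(P2) If $\sigma$ is a measure on $\Omega$ of total mass at most one, with all atoms at most $1/N$, then fewer than $K$ indices have $\sigma(I_\theta)>2\beta$.

To see this, put each point in each set independently with probability $\beta$. Multiplicative Chernoff bounds show that (P1) fails with probability at most $3\cdot4^He^{-\beta^2m^5/300}<1/2$.

For any $N$ points and $K$ indices, the number of incidences exceeds $2\beta NK$ with probability at most $e^{-\beta NK/3}$. There are at most $|\Omega|^N2^{HK}\le e^{\beta NK/6}$ such choices. With probability above $1/2$, no choice exceeds the bound.

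In that case, for any $K$ indices, $\sum_\theta\sigma(I_\theta)$ is at most the average of the $N$ largest values of $\sum_\theta\mathbf 1_{I_\theta}$. This average is at most $2\beta K$, which proves (P2).

**The model.** Let $\mathcal X=\Omega\sqcup\{b_1,\dots,b_H\}\sqcup\{x_0\}$. Set $h_\theta=\mathbf 1_{I_\theta}$ on $\Omega$, $h_\theta(b_j)=\theta_j$ and $h_\theta(x_0)=0$. For each $z\in\{-1,1\}^{\mathcal X}$, define a label law on $\{0,1,2\}$ by
$$P_{\theta,z}(2|x)=\frac{1+z_xh_\theta(x)}8,\qquad P_{\theta,z}(1|x)-P_{\theta,z}(0|x)=\tau(2h_\theta(x)-1).$$
Labels $0$ and $1$ each have probability at least $5/16$, and label $2$ has probability at most $1/4$. So $h_\theta(x)$ is the unique most likely label. The model consists of all pairs $(P_{\theta,z},h_\theta)$.

**An in-domain learner.** Fix $\pi$, $\theta$ and $z$. We use three subsamples of size $m_0$.

*First subsample.* Let $F$ be the set of inputs seen at least $r$ times. For $x\in F$, predict $0$ if the frequency of label $2$ in its first $r$ occurrences lies in $(1/16,3/16)$, and predict $1$ otherwise. By Hoeffding's inequality, each such prediction is wrong with probability at most $2e^{-r/128}\le\beta$. These inputs contribute at most $\beta$ to the expected error.

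Let $O=\{x\notin F:\pi(x)>1/N\}$. An input of mass above $1/N$ has expected count at least $2r$, so $\mathbb E\pi(O)\le e^{-r/4}\le\beta^2$. Except with probability $\beta$, we have $\pi(O)\le\beta$. Condition on such a subsample.

Predict $0$ outside $F\cup\Omega$. This contributes at most $\beta+H/N\le2\beta$. It remains to predict on $\Omega\setminus F$. Write $I'_\vartheta=I_\vartheta\setminus F$. Applying (P2) to the atoms of mass at most $1/N$ shows that fewer than $K$ indices have $\pi(I'_\vartheta)>3\beta$.

*Second subsample.* Retain the empty set and every $I'_\vartheta$ of empirical mass at least $6\beta$. By Lemma B.1, the following holds except with probability $(2^H+1)e^{-\beta m_0}\le\beta$. No $I'_\vartheta$ of true mass at most $3\beta$ passes the threshold, and $I'_\theta$ passes it if its mass exceeds $12\beta$.

There are then at most $K$ retained sets. One of them, say $G^*$, has $e^*:=\pi(G^*\triangle I'_\theta)\le12\beta$.

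*Third subsample.* Put $\xi=\mathbf 1\{Y=1\}-\mathbf 1\{Y=0\}$. Select a retained set $G$ maximizing $\sum_i\xi_i\mathbf 1_G(X_i)$, and predict its indicator on $\Omega\setminus F$. For every retained $G$,
$$\mathbb E[\xi\mathbf 1_G(X)]=\tau\big(\pi(I'_\theta)-\pi(G\triangle I'_\theta)\big).$$
Suppose $e_G:=\pi(G\triangle I'_\theta)\ge36\beta$. Let $p_\pm$ be the probabilities that $\xi(\mathbf 1_{G^*}-\mathbf 1_G)(X)$ equals $\pm1$. Then
$$p_+-p_-=\tau(e_G-e^*)\ge\tfrac23\tau e_G,\qquad p_++p_-\le e_G+e^*\le\tfrac43e_G.$$
By the exponential Markov inequality, $G$ scores at least as much as $G^*$ with probability at most
$$\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)^{m_0}\le\exp\Big(-\frac{m_0(p_+-p_-)^2}{2(p_++p_-)}\Big)\le e^{-6\beta\tau^2m_0}\le\frac\beta K.$$
So the selected set has error below $36\beta$, except with probability $\beta$.

The errors and failure probabilities add up to at most $42\beta\le\epsilon$. This gives an $(m,0,\epsilon)$-learner.

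**Hard marginals.** Lower semicontinuity gives $d_\phi(v\|a)\le D$. By assumption $a\le\beta$, so we can define
$$\mu=\frac a\beta U+\Big(1-\frac a\beta\Big)\delta_{x_0},\qquad\nu_Q=v'Q+(1-v')\mu,\qquad v'=\frac{v-a}{1-a}\in[v/2,v],$$
for any distribution $Q$. With the signed measure $Q_0=(\mu-aQ)/(1-a)$, we have
$$\mu=aQ+(1-a)Q_0,\qquad\nu_Q=vQ+(1-v)Q_0. \tag{2}$$

In each part below, $\theta$ is uniform and the target is at least $(v/2)Q$ for a specified $Q$. Call a predictor *acceptable* if its error under $Q$ is at most $1/8$. If the output is acceptable with probability at most $1/2$, its expected target error is at least $v/32$, so the algorithm does not succeed.

We will check that each predictor is acceptable for at most a fraction $e^{-H/4}$ of the indices. Lemma B.3 then gives
$$I(\theta;\text{data})\le H/32\quad\Longrightarrow\quad\Pr(\text{acceptable})\le1/4. \tag{3}$$

**Part (a).** Use the source $\mu$ and the target $\nu_Q$, where
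$$Q=Q_\theta=\tfrac12U(\cdot|I_\theta)+\tfrac12U(\cdot|\Omega\setminus I_\theta).$$
By (P1), $Q_\theta\le U/\beta$, so $Q_0$ is a probability measure. Data processing in (2) gives $\mathrm D_\phi(\nu_Q\|\mu)\le D$.

Suppose $h$ is acceptable for $s\ge1$ indices, and put $G=\{x\in\Omega:h(x)=1\}$. Then $U(G)\le1/4+1.1\beta\le0.26$, and $U(G\cap I_\theta)\ge0.675\beta$ for each of these indices. Apply Cauchy–Schwarz to $\mathbf 1_G$ and the sum of the $s$ indicators $\mathbf 1_{I_\theta}$. By (P1),
$$(0.675\beta s)^2\le0.26\cdot1.1\,(\beta s+\beta^2s^2).$$
Thus $s\le2/\beta\le2^He^{-H/4}$, as required.

Now suppose that
$$n\le\frac{H}{500a\tau^2}\qquad\text{and}\qquad k\le\frac{H}{64v\ln(1/\beta)}. \tag{4}$$
Draw $z$ uniformly. Compare this experiment with one in which every source example receives a fresh sign. The sign at $x_0$ has no effect, so the experiments can be coupled to agree unless a source input in $\Omega$ repeats. By (4), $na/\beta\le m^2$. A repetition therefore has probability at most $m^4/(2|\Omega|)\le1/4$.

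In the second experiment, the examples are independent given $\theta$. The label law is $(\frac7{16}+\frac\tau2,\frac7{16}-\frac\tau2,\frac18)$ where $h_\theta=0$, and its first two entries are exchanged where $h_\theta=1$. The KL divergence between these laws is at most their $\chi^2$-divergence, which is at most $6\tau^2$.

Relative to the law with an identically zero labelling function, one source example thus has KL divergence at most $6\tau^2\mu(I_\theta)\le6.6a\tau^2$. For one target point, convexity gives
$$\mathrm{KL}(\nu_{Q_\theta}\|\nu_U)\le v\,\mathrm{KL}(Q_\theta\|U)\le v\ln(1/\beta).$$
By (4), the mutual information is at most $H/64+H/64$. By (3) and the coupling, the output in the original experiment is acceptable with probability at most $1/2$. A successful algorithm must therefore violate (4). The bounds on $H$ and $\tau^{-2}$ now give (a).

**Part (b).** Let $Q$ be uniform on $\{b_1,\dots,b_H\}$. By Hoeffding's inequality, any predictor is acceptable for at most a fraction $e^{-2H(3/8)^2}\le e^{-H/4}$ of the indices.

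Fix $z$, and use the source $aQ+(1-a)\delta_{x_0}$ and the target $vQ+(1-v)\delta_{x_0}$. Their divergence is $d_\phi(v\|a)\le D$, and neither depends on $\theta$. Each source example carries at most $a\ln3$ nats about $\theta$, and the examples are independent given $\theta$. By (3), success requires $n>H/(32a\ln3)$. This gives (b).

**Part (c).** Keep $Q$ uniform on $\{b_1,\dots,b_H\}$, and use the source $\mu$ and the target $\nu_Q$. Neither depends on $\theta$.

For $\theta\ne\theta'$, let $E=\{h_\theta\ne h_{\theta'}\}$. By (P1),
$$a\le(1.8-2.2\beta)a\le\mu(E)\le2.2a\le1-a.$$
Hence $Q_0(E)\in[0,1]$, even though $Q_0$ is now a signed measure. By (2), a single binary channel sends Bernoulli laws with means $v$ and $a$ to Bernoulli laws with means $\nu_Q(E)$ and $\mu(E)$. The Fenchel–Young inequality on two points and data processing give
$$\Delta_\phi(\mathbf 1_E)\le d_\phi\big(\nu_Q(E)\|\mu(E)\big)\le D.$$
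Also $\Delta_\phi(0)=0$. So the $f$-DD is at most $D$ at every $h\in\mathcal H$.

The source experiment is the one in part (a), and the target sample carries no information about $\theta$. The same coupling, the count in part (b) and (3) show that success requires $n>H/(500a\tau^2)$. This gives (c). ∎
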